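# An Asymptotically Sharp Penalty Threshold for the Planar Dual ISOPE Algorithm with Estimated Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized dual ISOPE algorithm is analyzed with the gradient estimated from past set-points, as it is in applications. The setting is two-dimensional, the conditioning constraint is the only constraint, and the performance function is measured exactly, is bounded below and has an $L$-Lipschitz gradient. For exact gradients, Tadej and Tatjewski gave a sufficient penalty coefficient which tends to $L/4$ as the conditioning bound $a$ grows. It is shown that for estimated gradients the threshold is $(1+o(1))L(a^2/600)^{1/3}$. For $a\ge16$ and any penalty up to $L(a^2/600)^{1/3}$, a non-convergent trajectory is constructed on a spherical quadratic. For large $a$, a penalty smaller by a fixed factor allows divergence from an open set of initial data, and a penalty larger by a fixed factor always drives the gradient to zero.

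**Keywords:** optimizing control, dual algorithm, condition number, simplex gradient, lower bound

## 1. Introduction

The ISOPE method (Roberts, 1979; Brdyś *et al.*, 1987) improves the set-points of an uncertain plant by correcting a model with derivatives of the plant outputs. Its dual version (Brdyś and Tatjewski, 1994) obtains these derivatives from set-points already visited. To make this possible, each new set-point must keep the condition number of a matrix of set-point differences below a bound $a$.

Tadej and Tatjewski (2001) analyzed the linearized dual algorithm, ISOPEDL, in the unconstrained two-dimensional case. Their convergence conditions are $a>\widetilde a\simeq3.52$ and a lower bound on the penalty coefficient $\rho$, which decreases to $L/4$ as $a\to\infty$. They assume, however, that the gradient is known exactly. The conditioning constraint is then only an obstacle, and enlarging $a$ can only weaken their conditions.

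An estimated gradient has a truncation error even when the measurements are exact. Bounds on this error are standard in derivative-free optimization (Conn *et al.*, 2009). Marchetti *et al.* (2010) related it to the sphere through the interpolation points, and constrained the gradient error in place of the condition number. Under the original constraint the error can be of order $aL$ times the step length, so a perturbation argument asks for $\rho$ of order $aL$. Such bounds concern one iteration and do not tell whether the algorithm can sustain large errors.

This paper determines how far the convergence theorem extends to estimated gradients, in the same planar unconstrained setting and with exact function values. The penalty needed to guarantee that the gradient tends to zero is

$$\rho=(1+o(1))\,L\left(\frac{a^2}{600}\right)^{1/3},\qquad a\to\infty .$$

The lower bound is attained on a quadratic with circular level sets. The upper bound holds for all functions, convex or not, that are bounded below and have an $L$-Lipschitz gradient. We know of no earlier lower bound on the penalty that grows with $a$. The examples are self-similar sequences of triangles, a device used for the Nelder–Mead method by McKinnon (1998).

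Section 2 states the algorithm and Section 3 derives its geometric properties. Section 4 contains the theorems, and Section 5 gives a cycle in the practical range of $a$. The longest proof is in the Appendix.

## 2. Dual-Type ISOPE Algorithm with Estimated Gradients

Let the performance function $q:\mathbb R^2\to\mathbb R$ be differentiable and satisfy:

**(A1)** $q$ is bounded below;

**(A2)** $\|\nabla q(x)-\nabla q(y)\|\le L\|x-y\|$ for all $x,y$.

For set-points $c_i$ write

$$d_i=c_i-c_{i-1},\qquad \ell_i=\|d_i\|,\qquad \Delta_i=q(c_i)-q(c_{i-1}),$$

and for $a>1$ put

$$H=a+1/a,\qquad h=H/2,\qquad r=\sqrt{h^2-1}.$$

A triple $(c_{i-2},c_{i-1},c_i)$ is *admissible* if the matrix $[\,d_i\ \ d_{i-1}+d_i\,]$ is nonsingular with condition number at most $a$. The sum of the squared singular values is the squared Frobenius norm, and the product of the singular values is the modulus of the determinant. Hence admissibility means that $d_{i-1}\ne0$ and

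$$\|d_i\|^2+\|d_{i-1}+d_i\|^2\le H\,|\det(d_{i-1},d_i)|. \tag{1}$$

Let $\mathcal D(d_{i-1})$ be the set of vectors $d_i$ satisfying (1).

**Algorithm 1.** ISOPEDL with estimated gradients:

1. Choose an admissible triple $(c_{-2},c_{-1},c_0)$ and set $i:=0$.
2. Find $g_i$ from
$$g_i\cdot d_k=\Delta_k,\qquad k=i-1,\ i. \tag{2}$$
3. Let $d_{i+1}$ be any minimizer of $g_i\cdot d+\rho\|d\|^2$ over $d\in\mathcal D(d_i)$.
4. Set $c_{i+1}:=c_i+d_{i+1}$ and $i:=i+1$, and return to Step 2.

This is Algorithm 2 of Tadej and Tatjewski (2001) on $\mathbb R^2$, with their estimate (24) and without the stopping test.

Their results concern the variant with $g_i$ replaced by $\nabla q(c_i)$. They involve a decreasing function $\beta_{\max}(a)>1$, which is below $5$ for $a>\widehat a\simeq3.11$. Assume (A1), (A2), $a>\widehat a$ and

$$\rho>\frac{L}{5-\beta_{\max}(a)}. \tag{3}$$

Their Theorem 1 states that $q(c_i)+B\ell_i^2$ decreases at every iteration whenever $\rho(\beta_{\max}-1)/2<B<(4\rho-L)/2$. Their Theorem 2 states that $\nabla q(c_i)\to0$ if also $a>\widetilde a$, that is, $r>(1+\sqrt5)/2$.

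Call the ratio $\rho/L$ *safe* for $a$ if $\nabla q(c_i)\to0$ along every trajectory of Algorithm 1, for every $q$ satisfying (A1) and (A2). Multiplying $q$ and $\rho$ by a common positive factor leaves the iterates unchanged. Thus the definition depends only on the ratio, and every ratio above a safe one is safe. The object of study is

$$\kappa(a)=\inf\{\rho/L:\ \rho/L\text{ is safe for }a\}.$$

In Section 3 and in the proofs we scale to $L=1$ and put $\varepsilon=1/(2\rho)$. Step 3 then projects $-\varepsilon g_i$ onto $\mathcal D(d_i)$.

## 3. Geometric Properties of the Iteration

Put

$$e_i=d_i/\ell_i,\qquad G_i=\nabla q(c_i),\qquad \gamma_i=\|G_i\|,\qquad E_i=\|g_i-G_i\|,$$

and let $\theta_i\in(0,\pi/2]$ be the angle between the lines spanned by $d_{i-1}$ and $d_i$. The first proposition is a form of the standard interpolation error bound.

**Proposition 1.** *For $k\in\{i-1,i\}$ and $G\in\{G_{k-1},G_k\}$,*

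$$|(g_i-G)\cdot e_k|\le\ell_k/2. \tag{4}$$

*Moreover,*

$$E_i\le\frac{\ell_{i-1}+\ell_i}{2\sin\theta_i}+\ell_i\le\frac52H\min(\ell_{i-1},\ell_i)+\ell_i\le3H\ell_i. \tag{5}$$

*Proof.* By (2), $g_i\cdot e_k$ is the mean of $\nabla q\cdot e_k$ over the segment $[c_{k-1},c_k]$. This gives (4). Expand $g_i-G_{i-1}$ in the basis dual to $e_{i-1},e_i$, whose vectors have length $1/\sin\theta_i$. Together with $\|G_i-G_{i-1}\|\le\ell_i$, this gives the first inequality in (5). The others follow from $H\ge2$ and

$$(\ell_{i-1}+\ell_i)^2\le(2\ell_i+\|d_{i-1}+d_i\|)^2\le5H\ell_{i-1}\ell_i\sin\theta_i,$$

where the Cauchy–Schwarz inequality and (1) were used. ■

**Proposition 2.** *Let $d=\ell e$ with $\ell>0$ and $\|e\|=1$. Let $d'$ be a point of $\mathcal D(d)$ nearest to $p$, and put $\xi=p\cdot e$. Then*

$$\|d'\|\le\|p\|+\frac\ell h,\qquad |d'\cdot e|\le|\xi|+\frac{\|p\|+\ell/h}{r}. \tag{6}$$

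*If $\|p\|\le(r-1)\ell/2$, then*

$$\|d'-p\|\le\frac{4(\xi^2+\ell^2)}{h\ell}. \tag{7}$$

*Proof.* Take $e$ as the first coordinate vector. By (1), $\mathcal D(d)$ consists of two discs of radius $r\ell/2$ centred at $(-\ell/2,\pm h\ell/2)$, as found by Tadej and Tatjewski (2001). Each is at distance $\ell/(\sqrt{h^2+1}+r)\le\ell/h$ from the origin.

Projection onto a disc is nonexpansive, which gives the first bound in (6). Also $\delta:=\|d'-p\|\le\|p\|+\ell/h$. The point $d'$ is a convex combination of $p$ and a centre, and the weight of the centre is at most $2\delta/(r\ell)$. This gives the second bound.

Under the hypothesis of (7), the ordinate of $p$ has modulus at most $h\ell/2$, and $|\xi+\ell/2|\le r\ell/2$. Moving $p$ vertically into the nearer disc shows that

$$\delta\le\frac{h\ell}2-\sqrt{\frac{r^2\ell^2}4-\Big(\xi+\frac\ell2\Big)^2}\le\frac{\ell^2/4+(\xi+\ell/2)^2}{h\ell/2},$$

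and (7) follows. ■

The next proposition produces trajectories that circle the optimum forever.

**Proposition 3.** *Let $R$ be the clockwise rotation by $\alpha\in(0,\pi)$, and let $\varepsilon=\frac23(1-\cos\alpha)$. Suppose that nonzero vectors $d_i$, $i\in\mathbb Z$, satisfy (1), $d_{i+3}=Rd_i$, and*

$$d_i\cdot d_{i+1}=d_i\cdot d_{i+2}=:P_i,\qquad P_1+P_2+P_3=0. \tag{8}$$

*Then they are the steps of a trajectory of Algorithm 1 for $q(c)=\|c\|^2/2$, and on this trajectory $c_{i+3}=Rc_i$.*

*Proof.* Put $c_0=(R-I)^{-1}(d_1+d_2+d_3)$, so that $c_{i+3}=Rc_i$ for all $i$. Since $R+R^{-1}-2I=-3\varepsilon I$, the midpoints $\bar c_i=(c_{i-1}+c_i)/2$ satisfy

$$-3\varepsilon\bar c_i=\bar c_{i+3}-2\bar c_i+\bar c_{i-3}=d_{i+1}+d_{i+2}-d_{i-1}-d_{i-2}+\tfrac12(d_{i+3}-d_{i-3}).$$

Take the scalar product with $d_i$. We have $\bar c_i\cdot d_i=\Delta_i$ and $d_i\cdot d_{i+3}=d_i\cdot d_{i-3}$, and $P_i$ has period three. Therefore

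$$-3\varepsilon\Delta_i=2P_i-P_{i-1}-P_{i-2}=3P_i.$$

By (8), $-d_{i+1}/\varepsilon$ solves (2). Thus $-\varepsilon g_i=d_{i+1}$, and by (1) the projection leaves this vector unchanged. ■

## 4. Convergence Analysis

### 4.1. Lower bounds

**Theorem 1.** *Let $a\ge16$ and $0<\rho\le L(a^2/600)^{1/3}$. For some $\mu\in(0,L]$, Algorithm 1 applied to $q(c)=\mu\|c\|^2/2$ has a bounded trajectory along which neither the steps nor the gradients tend to zero.*

*Proof.* Put $\varepsilon=(75/H^2)^{1/3}\le2/3$ and $\mu=2\rho\varepsilon\le L$. After division of $q$ and $\rho$ by $\mu$, it suffices to satisfy the hypotheses of Proposition 3 for this $\varepsilon$. Indeed, the sequences $\ell_i$ and $\|c_i\|$ are then periodic and not identically zero.

Write

$$u=\cos\alpha=1-\tfrac32\varepsilon\ge0,\qquad v=\sin\alpha=\sqrt{3\varepsilon(1-3\varepsilon/4)},\qquad K=\frac{1+2u}{v},\qquad x_0=1-\frac\varepsilon2.$$

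For $x\in[x_0,1]$ let $w$ be the positive root of

$$w(w+K+v/x)=1-u/x. \tag{9}$$

It is continuous and increasing in $x$, and it satisfies $w<1$ and $vw<x-u$. Set

$$d_1=(1,0),\qquad d_2=x(1,-w),\qquad d_3=x(1,w+K),\qquad d_{i+3}=Rd_i.$$

Then $d_4=(u,-v)$ and $R^{-1}d_3=(X,Z)$, where

$$X=-x(1+u+vw),\qquad Z=x\big(v+u(w+K)\big).$$

*Condition (8).* Using (9), we get

$$d_1\cdot d_2=d_1\cdot d_3=x,\qquad d_2\cdot d_3=d_2\cdot d_4=x(u+vw),\qquad d_3\cdot d_4=X.$$

These three numbers sum to zero. It remains to annul

$$\Phi(x)=d_3\cdot(d_5-d_4)=(x-1)X-xwZ.$$

Clearly $\Phi(1)<0$. At $x_0$, equation (9) reads $x_0w(w+K)=\varepsilon-vw$, and it gives

$$\Phi(x_0)=\tfrac12\varepsilon x_0(1-u-vw)>0.$$

Fix a zero $x$ of $\Phi$.

*Condition (1).* Let $H_i$ be the left-hand side of (1) divided by $|\det(d_{i-1},d_i)|$. We need $H_2,H_3,H_4\le H$. With $w_0=w(x_0)$,

$$H_2=\frac{2x+2+1/x}{w}+2xw\le\frac5w+2w\le\frac5{w_0}+2w_0.$$

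By (9), $\varepsilon v/w_0=M+x_0vw_0$, where

$$M=x_0Kv+v^2=3-\tfrac32\varepsilon-\tfrac34\varepsilon^2\ge v^2/\varepsilon.$$

Hence $vw_0\le\varepsilon^2$. Since $\varepsilon\le2/3$,

$$\varepsilon v\Big(\frac5{w_0}+2w_0\Big)\le5M+5\varepsilon^2\le15\Big(1-\frac{4\varepsilon}9\Big)\le15\sqrt{1-\frac{3\varepsilon}4}=\varepsilon vH.$$

Thus $H_2\le 5/w+2w\le H$. Next, $1\le K\le\sqrt{3/\varepsilon}\le2H/15$, so

$$H_3=\frac{5+(w+K)^2+K^2}{2w+K}\le\frac5{2w}+\frac w2+2K<H.$$

Finally, $-2\le X\le0$ and $2/3\le Z\le2+K$, so

$$H_4=\frac{1+(1+X)^2+Z^2}{Z}\le5+K<H.\qquad■$$

Slightly below this bound, failure no longer requires specially tuned initial points.

**Theorem 2.** *For every $\eta\in(0,1)$ there is $a_0$ with the following property. If $a\ge a_0$ and $0<\rho\le(1-\eta)L(a^2/600)^{1/3}$, then for some $q(c)=\mu\|c\|^2/2$ with $\mu\in(0,L]$ there is a nonempty open set of admissible initial triples from which $\|c_i\|\to\infty$ geometrically.*

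*Proof.* Fix $S>0$ with $3<S^2<4$ and $(1-\eta)^3S^2\le3$. Define $t$ by $H=5S/t^3$, and put $\varepsilon=t^2$ and $\mu=2\rho\varepsilon\le L$. Scale to $\mu=1$. Asymptotic notation refers to $t\to0$.

By (2), $g_i$ is now the circumcentre of $c_{i-2},c_{i-1},c_i$. The iteration commutes with rotations and dilations about the origin. Call $(c_0,c_1,c_2)$ *critical* if, after such a transformation:

- $d_2=(-\ell_2,0)$ and $c_2=(1,ty)$, with $|y-S/2|<\sqrt t$;
- $|\ell_k/\varepsilon-1|<t$ for $k=1,2$;
- $d_1\cdot d_2>0$, $\det(d_1,d_2)>0$, and (1) is an equality for $i=2$.

Such triples exist for small $t$. We show that three iterations take a critical triple to a critical triple farther from the origin.

*First iteration.* Equality in (1) gives $\sin\theta_2=(1+O(t))t^3/S$. The circumradius $\|d_1+d_2\|/(2\sin\theta_2)$ is therefore $(S+O(t))/t$. The path turns left, so

$$g_2=\big(1+\ell_2/2,\ -(S+O(t))/t\big).$$

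For the step $-\varepsilon g_2$, the left-hand side of (1) is $O(t^2)$ and the determinant has order $t^3$. So (1) holds strictly, and

$$d_3=\big(-\varepsilon+O(t^3),\ tS+O(t^2)\big).$$

*Second iteration.* The perpendicular bisector of $[c_2,c_3]$ is $\{\bar c+\beta\nu:\beta\in\mathbb R\}$, where

$$\bar c=\big(1-\varepsilon/2+O(t^3),\ tS+o(t)\big),\qquad \nu=\big(1,\ t/S+o(t)\big).$$

It contains $g_3=\bar c+\beta_3\nu$ and $g_4=\bar c+\beta_4\nu$. The first coordinate of $g_3$ is $1+\ell_2/2$, so $\beta_3=(1+o(1))\varepsilon$. The same orders of magnitude as before show that (1) holds strictly for $d_4=-\varepsilon g_3$.

*Third iteration.* The point $g_4$ also lies on the bisector of $[c_3,c_4]$. Hence $\beta_4\,\nu\cdot g_3=\frac12(d_3+d_4)\cdot g_3$, and $\beta_4=(S^2/2-1+o(1))\varepsilon$. Consequently,

$$\det(g_3,g_4)=(\beta_4-\beta_3)\det(\bar c,\nu)=\frac{5\vartheta+o(1)}H,\qquad \vartheta=\frac{(4-S^2)(S^2-1)}2\in(0,1).$$

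For $p=-\varepsilon g_4=d_4+O(t^4)$, the two sides of (1) are $(5+o(1))\varepsilon^2$ and $(5\vartheta+o(1))\varepsilon^2$. So $p$ lies outside $\mathcal D(d_4)$ and strictly to the left of $d_4$. It is projected onto the boundary of the left disc, and (7) gives $d_5=d_4+O(t^4)$.

Now $\ell_4,\ell_5=\varepsilon(1+O(t^2))$ and $c_5=g_3+d_3/2+O(t^2)$. In the rotated frame with first axis $-e_5$, the point $c_5$ has coordinates $(1+O(t^2),\ tS/2+O(t^2))$. Thus $(c_3,c_4,c_5)$ is critical. Moreover,

$$\|c_5\|^2-\|c_2\|^2=2\bar c\cdot d_3-4\varepsilon+o(\varepsilon)=2\big(S^2-3+o(1)\big)\varepsilon.$$

All estimates are uniform over critical triples, so the norms grow geometrically.

The triple $(c_2,c_3,c_4)$ satisfies (1) strictly. For every nearby triple, $p$ is still outside the conditioning set and on the left side. By continuity, one iteration takes it to a critical triple. This gives the open set. ■

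### 4.2. Upper bounds

In the preceding proof, two almost collinear steps spoil the estimate and cause a long sideways step. The main theorem shows that, to leading order, no other function or pattern of steps forces a larger penalty.

**Theorem 3.** *For every $\eta>0$ there is $a_0$ with the following property. Let $a\ge a_0$ and $\rho\ge(1+\eta)L(a^2/600)^{1/3}$, and let $q$ satisfy (A1) and (A2). Then every trajectory of Algorithm 1 satisfies*

$$\sum_i\|\nabla q(c_i)\|^2<\infty,\qquad\sum_i\|c_{i+1}-c_i\|^2<\infty.$$

*Proof.* See the Appendix. ■

For moderate $a$, a cruder explicit bound follows by perturbing the energy inequality of Tadej and Tatjewski.

**Proposition 4.** *If $a>\widetilde a$, every ratio $\rho/L>8H/(5-\beta_{\max}(a))$ is safe.*

*Proof.* Let $L=1$. The step $d_{i+1}$ is an exact-gradient step for the function $g_i\cdot(c-c_i)+4H\|c-c_i\|^2$. This function satisfies (A1), and it satisfies (A2) and (3) with the constant $8H$. By the theorem quoted in Section 2, there is $B>0$, independent of $i$, with

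$$g_i\cdot d_{i+1}+4H\ell_{i+1}^2+B(\ell_{i+1}^2-\ell_i^2)<0.$$

By (5), $\Delta_{i+1}\le g_i\cdot d_{i+1}+3H\ell_i\ell_{i+1}+\ell_{i+1}^2/2$. Summation and (A1) give $\sum\ell_i^2<\infty$. Hence $\ell_i\to0$ and $E_i\to0$.

As $\|g_i\|/\ell_i\to\infty$, the vector $d_{i+1}/\ell_i$ approaches the set of points

$$\tfrac12\big(r\cos\phi-1,\ \pm(h+r\sin\phi)\big),\qquad0\le\phi\le\pi,$$

in the coordinates of Proposition 2. Their squared norms are at least $(r^2-r+1)/2>1$. So there is $\sigma>1$ such that $\ell_{i+1}\ge\sigma\ell_i$ whenever $\|g_i\|/\ell_i$ is large enough.

Suppose that $\gamma_j\ge2\delta>0$ for arbitrarily large $j$, and take such a $j$ large enough. While $\gamma_i\ge\delta$, the subsequent steps grow geometrically, so their total length is at most $\frac{\sigma}{\sigma-1}\sup_{i\ge j}\ell_i<\delta$. Thus $\gamma_i\ge\delta$ persists forever and $\ell_i\to\infty$, a contradiction. ■

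**Corollary 1.** *The threshold $\kappa(a)$ is finite for $a>\widetilde a$ and is at least $(a^2/600)^{1/3}$ for $a\ge16$. Furthermore,*

$$\lim_{a\to\infty}\frac{\kappa(a)}{a^{2/3}}=600^{-1/3}\simeq0.1186.$$

## 5. Example

Values of $a$ near $10$ are recommended in practice (Tadej and Tatjewski, 2001). Condition (3) is already insufficient there.

Take $q(c)=\|c\|^2/2$ and $\rho=1/2$. Then $\varepsilon=1$, so an exact unconstrained gradient step would reach the optimum at once. In Proposition 3 take $\alpha=120^\circ$, and let $d_1,d_2,d_3$ be the unit vectors with polar angles $0^\circ,-40^\circ,40^\circ$. Condition (8) holds, with

$$P_1+P_2+P_3=\cos40^\circ+\cos80^\circ+\cos160^\circ=0.$$

Condition (1) requires $H\ge(3+2\cos\phi)/\sin\phi$ for $\phi=40^\circ,80^\circ,160^\circ$. The largest of these numbers is about $7.051$, which is less than $7+1/7$.

Hence for every $a\ge7$ the algorithm has a cycle of length nine. It consists of the points

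$$c_0\simeq(-1.266,\,0.731),\qquad c_1\simeq(-0.266,\,0.731),\qquad c_2\simeq(0.500,\,0.088)$$

and their rotations by $\pm120^\circ$. In particular, $\kappa(a)\ge1/2$ for $a\ge7$. The table compares the two kinds of gradient information.

| $a$ | 7 | 10 | 16 | 100 | 1000 |
|---|---|---|---|---|---|
| Sufficient bound (3) on $\rho/L$, exact gradients | 0.272 | 0.260 | 0.253 | 0.250 | 0.250 |
| Lower bound on $\kappa(a)$, estimated gradients | 0.5 | 0.5 | 0.75 | 2.55 | 11.85 |

## 6. Conclusions

For the planar unconstrained ISOPEDL algorithm with estimated gradients and exact function values, the worst-case penalty threshold is asymptotic to $L(a^2/600)^{1/3}$. At a fixed penalty the convergence guarantee is lost once $a\ge\max\{16,\sqrt{600}\,(\rho/L)^{3/2}\}$. The conditioning constraint therefore cannot be relaxed freely, even in pure optimization without measurement noise.

The negative results also apply to the non-linearized ISOPED algorithm. It coincides with Algorithm 1 when the performance index is the plant output and the model is an adjustable constant.

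The exact value of $\kappa(a)$ at a given $a$ is not determined here, and the numbers $a_0$ in Theorems 2 and 3 have not been computed.

## Appendix

**Proof of Theorem 3.** The constant $L$ may be increased, and $H/a\to1$. For large $a$ we may thus assume that $\rho=(1+\eta/2)L(H^2/600)^{1/3}$. Scale to $L=1$ and write

$$\varepsilon=t^2,\qquad H=5S/t^3,\qquad S=\sqrt3\,(1+\eta/2)^{-3/2}<\sqrt3.$$

The symbols $O$ and $o$ refer to $t\to0$ with $S$ fixed. They are uniform in the function, the trajectory and the index.

Steps 1 and 2 show that the projection eventually changes the steps very little. The remaining steps charge every increase of $q$ to earlier decreases.

**Step 1. Upper bound on the steps.** By (4) and (5),

$$\|g_i\|\le\gamma_i+3H\ell_i,\qquad |g_i\cdot e_i|\le\gamma_i+\ell_i.$$

Then (6) gives

$$\ell_{i+1}=O(t^{-1})(\gamma_i+\ell_i),\qquad|d_{i+1}\cdot e_i|=O(t^2)(\gamma_i+\ell_i).$$

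If $\theta_{i+1}\le\pi/4$, then $E_{i+1}\le3\sqrt2H|d_{i+1}\cdot e_i|$. Otherwise $E_{i+1}=O(\ell_i+\ell_{i+1})$. In both cases $E_{i+1}=O(t^{-1})(\gamma_i+\ell_i)$. Since $\gamma_{i+1}\le\gamma_i+\ell_{i+1}$, a second use of (6) gives $\ell_{i+2}=O(t)(\gamma_i+\ell_i)$. Thus $\Lambda_i=\ell_i+\ell_{i+1}$ satisfies

$$\Lambda_{i+2}\le Ct(\gamma_i+\Lambda_i)$$

for a constant $C$.

If $\Lambda_i>\gamma_i/4$ for all even $i$, then $\ell_i$ and $\gamma_i$ decay geometrically, and the theorem holds. Otherwise $\Lambda_i\le\gamma_i/4$ for some even $i$. Then $\gamma_{i+2}\ge\gamma_i/2$ and $\Lambda_{i+2}\le4Ct\gamma_{i+2}\le\gamma_{i+2}/4$. By induction, for all large $i$,

$$\ell_i=O(t\gamma_i),\qquad\gamma_{i+1}=(1+O(t))\gamma_i>0,\qquad|d_{i+1}\cdot e_i|=O(t^2\gamma_i). \tag{10}$$

Over $o(1/t)$ consecutive indices, $\gamma_i$ varies by a factor $1+o(1)$. In estimates over such a range we write simply $\gamma$.

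**Step 2. Lower bound on the steps.** Consider a large index $i$ with

$$\ell_i\ge\gamma_i/(8H). \tag{11}$$

Then $\varepsilon\|g_i\|=O(\ell_i/t)$, so (7) applies. With (4) and (10) it yields

$$d_{i+1}=-\varepsilon g_i+O(t^4\gamma),\qquad d_{i+1}\cdot e_i=-\varepsilon G_i\cdot e_i+O(\varepsilon\ell_i+t^4\gamma). \tag{12}$$

We claim that for all large $i$, whether or not (11) holds,

$$\ell_{i+1}\ge\min\{2\ell_i,\ \gamma_i/(7H)\}. \tag{13}$$

Suppose first that $E_i\le\gamma_i/2$, and put $p=-\varepsilon g_i$. Let $p'$ be the point of the segment $[0,p]$ with norm $\min\{3\ell_i,\varepsilon\gamma_i/2\}$. By (7) and (10), its distance from $\mathcal D=\mathcal D(d_i)$ is $O(\ell_i/H)=o(\|p'\|)$. Therefore

$$\ell_{i+1}\ge\|p\|-\operatorname{dist}(p,\mathcal D)\ge\|p'\|-\operatorname{dist}(p',\mathcal D)=(1-o(1))\|p'\|,$$

which gives (13).

Suppose next that $E_i>\gamma_i/2$. By (5), $\min(\ell_{i-1},\ell_i)\ge\gamma_i/(6H)$, so (12) holds at $i-1$ and at $i$. Put $b_k=|G_k\cdot e_k|$ for every $k$.

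- If $E_{i-1}\le\gamma_{i-1}/2$, then $d_i$ makes an angle of at most $\pi/6+o(1)$ with $-G_i$. Hence $b_i\ge\gamma_i/2$, and (12) gives $\ell_{i+1}\ge\varepsilon\gamma_i/3$.
- If $E_{i-1}>\gamma_{i-1}/2$, then (5) gives $\theta_{i-1},\theta_i=O(t)$. By (10), $\ell_{i-1},\ell_i=O(t^2\gamma)$. By (5) again, $\theta_i=O(t^2)$, so $b_i=b_{i-1}+O(t^2\gamma)$. Now (12) gives $\ell_{i+1}\ge\ell_i\cos\theta_i-O(t^4\gamma)\ge\gamma_i/(7H)$.

This proves (13). It follows that $\ell_{i+1}/\gamma_{i+1}\ge\min\{\frac32\ell_i/\gamma_i,\ 1/(8H)\}$. After finitely many indices are discarded, (10)–(12) hold throughout.

**Step 3. Estimates for one iteration.** Define the scaled deviation of the step from the gradient line, and the scaled estimation error, by

$$f_i=\frac{|\det(G_i,e_i)|}{t\gamma_i},\qquad z_i=\frac{tE_i}{\gamma_i}.$$

The sine of the angle between lines satisfies the triangle inequality. For the lines spanned by $x$ and $y$ it is at most $\|x-y\|/\|x\|$. Hence, using (12),

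$$|f_i-f_{i-1}|\le\frac{\sin\theta_i+\ell_i/\gamma_i}t,\qquad f_{i+1}\le\frac{E_i+\ell_{i+1}}{t\gamma_i}+O(t). \tag{14}$$

Also $\ell_{i+1}=t\gamma_i(z_i+O(t))$, so $z_i=O(1)$ by (10). Splitting along $e_i$ and its normal, and using (4), gives

$$|G_i\cdot(g_i-G_i)|\le\gamma_i^2\big(f_iz_i+O(t)\big).$$

The inequality $\Delta_{i+1}\le G_i\cdot d_{i+1}+\ell_{i+1}^2/2$ therefore yields

$$\Delta_{i+1}\le\varepsilon\gamma_i^2\big(-1+f_iz_i+z_i^2/2+O(t)\big). \tag{15}$$

Put $T=t^{-1/10}$. Call $i$ *accurate* if $E_i\le Tt\gamma_i$. A *run* is a maximal interval of inaccurate indices. For an inaccurate $i$, (5) and (10) give

$$\gamma_i\sin\theta_i\le\frac{\ell_{i-1}+\ell_i}{Tt},\qquad\theta_i=o(1),\qquad\ell_i=O(t^2\gamma_i). \tag{16}$$

If $i-1$ is inaccurate too, then $\theta_i=O(t/T)$. In that case the error terms in (12) at the index $i-1$ are $O(t^4\gamma)=O(t\ell_i)$. Since

$$\Delta_i\le(G_{i-1}\cdot e_{i-1})(d_i\cdot e_{i-1})+\gamma_{i-1}\ell_i\sin\theta_i+\ell_i^2/2,$$

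we obtain

$$\ell_i=(1+O(t))\varepsilon b_{i-1},\qquad\Delta_i\le-\frac{\ell_i^2}\varepsilon+O(t)\frac{\ell_{i-1}^2+\ell_i^2}\varepsilon. \tag{17}$$

If some run is infinite, then (17), (A1) and (11) prove the theorem. Assume therefore that all runs are finite, and begin at an accurate index. Every run $[j,m]$ is then preceded by an accurate index, and (14) gives

$$f_i=O\big(T+(i-j)/T\big),\qquad j\le i\le m. \tag{18}$$

**Step 4. Long runs.** Call a run $[j,m]$ *long* if its length $N=m-j+1$ exceeds $T^3$. Put $W=\sum_{i=j}^m\ell_i^2/\varepsilon$. We show that a long run satisfies

$$\sum_{i=j}^m\Delta_{i+1}\le-(1-o(1))W,\qquad\varepsilon\gamma_m^2=O(W/T^3). \tag{19}$$

Let $N'=\min\{N,\lfloor\sqrt T/t\rfloor\}$. On the first $N'$ indices of the run, $\gamma_i=(1+o(1))\gamma_j$ by (16), and $tf_i=o(1)$ by (18). Thus $b_i=(1+o(1))\gamma_j$ there, and (17) gives

$$W\ge(1-o(1))N'\varepsilon\gamma_j^2.$$

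In particular, $\ell_j^2/\varepsilon=o(W)$. Summing (17), we get $q(c_m)-q(c_j)\le-(1-o(1))W$. It remains to bound $\Delta_{m+1}$ and $\gamma_m$.

If $N'=N$, then (15) and (18) give $\Delta_{m+1}\le O(T+N/T)\,\varepsilon\gamma_j^2=o(W)$. Also $\varepsilon\gamma_m^2=O(W/N)$, so (19) holds.

If $N'<N$, then $\gamma_j^2=O(W/(t\sqrt T))$. For $j<i\le m$ we have $|b_i-b_{i-1}|\le\ell_i+2\gamma_i\sin\theta_i$. By (16), (17) and (11),

$$b_i^2-b_{i-1}^2=O\Big(\frac{\ell_{i-1}^2+\ell_i^2}{Tt\varepsilon}\Big),\qquad\gamma_i^2-\gamma_{i-1}^2=O(\gamma_i\ell_i)=O\Big(\frac{\ell_i^2}{t\varepsilon}\Big).$$

Summation gives $b_{m-1}^2=O(W/(t\sqrt T))$ and $\gamma_m^2=O(W/t)$. By (5), (6), (11) and (17), $\ell_{m+1}=O(\ell_m/t)=O(tb_{m-1})$. Hence

$$\Delta_{m+1}=O(\gamma_m\ell_{m+1})=O(WT^{-1/4}),\qquad\varepsilon\gamma_m^2=O(tW),$$

and (19) holds again.

**Step 5. Sideways steps.** An index $i$ outside the long runs is called a *kick* if $E_i>\sqrt t\,\gamma_i$, and *ordinary* otherwise.

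For an accurate index, $z_i\le Tt^2$ and $f_i\le1/t$. For any other ordinary index, $z_i\le t^{3/2}$, and $f_i=O(T^2)$ by (18). So (12) and (15) give, for all ordinary $i$,

$$d_{i+1}=-\varepsilon G_i+O(\sqrt t\,\varepsilon\gamma_i),\qquad\Delta_{i+1}\le-(1-o(1))\varepsilon\gamma_i^2. \tag{20}$$

A kick $m$ lies in a run that is not long. Therefore

$$f_m=O(T^2),\qquad\Delta_{m+1}\le O(T^2)\,\varepsilon\gamma_m^2. \tag{21}$$

We claim that after a kick $m$ the indices $m+1$ and $m+2$ are accurate, and that

$$\max(f_{m+2},f_{m+3})\le z_m/2+o(1). \tag{22}$$

Put $\ell=\ell_{m+1}$. The component of $g_m-G_m$ along $e_m$ is $O(t^2\gamma)$, and the component of $G_m$ normal to $e_m$ is $O(T^2t\gamma)$. Both are $o(E_m)$. Hence the components of $d_{m+1}$ along and normal to $e_m$ have moduli $(1+o(1))\varepsilon\gamma$ and $Y\ge(1-o(1))\sqrt t\,\varepsilon\gamma$, respectively. Consequently,

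$$\sin\theta_{m+1}\ge\frac{\sqrt t}2,\qquad\frac{\ell}{\sin\theta_{m+1}}=\frac{\ell^2}Y=O(\ell+t^{3/2}\gamma).$$

Since $\ell_m=O(\ell)$, inequality (5) gives $E_{m+1}=O(\ell+t^{3/2}\gamma)=O(t\gamma)$. Thus $m+1$ is accurate.

It follows that $\ell_{m+2}=O(\varepsilon\gamma)$, and that the line of $d_{m+2}$ is within an angle $O(T^2t)=o(\sqrt t)$ of the line of $d_m$. So $\sin\theta_{m+2}\ge\frac12\sin\theta_{m+1}$. The same conclusions then hold for $E_{m+2}$ and $d_{m+3}$.

Let $k\in\{m+1,m+2\}$. A suitably oriented unit normal $\nu$ to $d_{k+1}$ satisfies

$$\|\nu-e_{m+1}\|=O(T^2t+\varepsilon\gamma/\ell).$$

The vector $g_k-G_{m+1}$ has norm $O(\ell+t^{3/2}\gamma)$. By (4), its component along $e_{m+1}$ has modulus at most $\ell/2$. Therefore

$$|(g_k-G_{m+1})\cdot\nu|\le\ell/2+O(t^{3/2}\gamma).$$

By (12), $g_k\cdot\nu=O(t^2\gamma)$. Also $\|G_{k+1}-G_{m+1}\|=O(t^2\gamma)$. Thus $|G_{k+1}\cdot\nu|\le\ell/2+o(t\gamma)$, which is (22).

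Call a kick $m$ *standard* if $m-1$ and $m-2$ are ordinary. In that case both $d_{m-1}$ and $d_m$ equal $-\varepsilon G_m+o(\varepsilon\gamma)$. The constraint (1) gives $\sin\theta_m\ge(5-o(1))/H$, and then (5) gives

$$z_m\le(1+o(1))\,t\varepsilon H/5=S+o(1). \tag{23}$$

Kicks are at least three indices apart. Hence a non-standard kick comes within two indices of the end of a long run.

**Step 6. Summation.** For a kick $m$, let $m'$ be the last non-ordinary index before it, and put $n=m-m'$. We disregard at most two initial kicks, which add only a constant to the sums. There are three cases.

*Case 1: $n>T^3$.* Group $m$ with the $\lfloor T^3\rfloor$ ordinary indices before it. By (20) and (21), this group satisfies $\sum\Delta_{i+1}\le-(1-o(1))\varepsilon\sum\gamma_i^2$.

*Case 2: $n\le T^3$, and $m'$ is not a standard kick.* Then $m$ is the first or second kick after a long run which ended at most $T^3+2$ indices earlier. By (19) and (21), both $\Delta_{m+1}$ and $\varepsilon\gamma_m^2$ are at most $O(W/T)$, where $W$ belongs to that run. Charge this kick to the run.

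*Case 3: $n\le T^3$, and $m'$ is a standard kick.* Then $n\ge3$, so $m$ is standard as well. For $m'+3\le i\le m$, (20) gives

$$\ell_{i-1},\ell_i=(1+o(1))\varepsilon\gamma,\qquad\theta_i=O(\sqrt t).$$

At $i=m$, the inequality $E_m>\sqrt t\,\gamma_m$ and (5) force $\theta_m=O(t^{3/2})$. By (14),

$$|f_m-f_{m-1}|=o(1). \tag{24}$$

For $m'+3\le i<m$, (5) and (14) give

$$f_{i+1}\le\frac{(1+o(1))t}{\sin\theta_i},\qquad tf_{i+1}=O(\sqrt t),\qquad|f_i-f_{i-1}|\le\frac{\sin\theta_i}t+O(t).$$

Hence $f_{i+1}|f_i-f_{i-1}|\le1+o(1)$.

Put $\varphi_i=\min(f_i,f_{i+1})$. If $\varphi_i>\varphi_{i-1}$, then $\varphi_{i-1}=f_{i-1}$, and so

$$\varphi_i^2-\varphi_{i-1}^2\le2f_{i+1}(f_i-f_{i-1})\le2+o(1).$$

By (22) and (23) at $m'$, both $\varphi_{m'+2}$ and $\varphi_{m'+3}$ are at most $S/2+o(1)$. Using (24) and $S<\sqrt3$, we obtain

$$f_m\le\varphi_{m-1}+o(1)\le(1+o(1))\sqrt{\tfrac34+2(n-4)_+}\,.$$

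For every integer $n\ge3$,

$$\sqrt{\tfrac34+2(n-4)_+}+\frac{\sqrt3}2\le\frac n{\sqrt3}.$$

This is an equality for $n=3$. For $n\ge4$ it reduces to $n^2-9n+24\ge0$, which always holds. Together with (23), it gives

$$f_mz_m+z_m^2/2\le\big(S/\sqrt3+o(1)\big)n.$$

Group the indices $m'+1,\dots,m$. By (15) and (20),

$$\sum_{i=m'+1}^m\Delta_{i+1}\le-\Big(1-\frac S{\sqrt3}-o(1)\Big)\,\varepsilon\sum_{i=m'+1}^m\gamma_i^2.$$

The groups of Cases 1 and 3 are disjoint intervals. Every remaining index is ordinary, lies in a long run, or is a kick charged to an earlier long run. Each long run is charged at most twice, so it retains a net decrease $(1-o(1))W$. By (11), $W\ge\sum_{i=j}^m\gamma_i^2/(64H^2\varepsilon)$.

Thus, for small $t$, there are $\delta>0$ and a constant $C_0$ depending on the trajectory such that

$$q(c_k)\le C_0-\delta t^4\sum_{0\le i<k}\gamma_i^2$$

for arbitrarily large $k$, namely those which do not split a group or a long run. By (A1), $\sum\gamma_i^2<\infty$. By (10), $\sum\ell_i^2<\infty$. ■
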